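# Plain Reinforcement Leads to Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite game is repeated by players who see only their own actions and payoffs. We show that the linear reinforcement rule of Bush and Mosteller drives the empirical distribution of play to the set of correlated equilibria of every game, provided that the stimulus to which a player responds is the last action he remembers taking. No regrets, payoff estimates or fixed points are involved. The rate of convergence is $t^{-1/2}$ up to logarithms, and this exponent is optimal. Versions of the result hold for the rules of Cross and of Roth and Erev. Without the stimulus, every rule in a broad class fails in the limit of slow learning.

## 1 Introduction

Correlated equilibrium (Aumann [1974]) is a property of a distribution of action combinations. A history of play can therefore have this property even though no participant understands the game. It is natural to ask how primitive the participants may be.

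Hart and Mas-Colell [2000] obtained correlated equilibria from regret-matching. In Hart and Mas-Colell [2001], henceforth [HM], they showed that a player's own realized payoffs are enough information. Their procedure can be interpreted as reinforcement, but it is built from different material. For each pair of actions the player estimates a counterfactual payoff, by weighting his past payoffs with ratios of his past probabilities, and he then reacts to the estimated regrets. The faster procedures found since then also solve a system of linear equations in each period.

The reinforcement rules of psychology and experimental economics do none of this. In the model of Bush and Mosteller [1955], a response that is rewarded becomes a little more likely. The mean motion of this rule is the replicator dynamics (Börgers and Sarin [1997]), which can eliminate every action used in correlated equilibrium (Viossat [2007]). The rules known to reach correlated equilibrium have thus been different from the classical models of reinforcement.

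We show that the classical rule suffices once it is given a suitable stimulus, namely the player's own earlier action. If doing $k$ after $j$ is rewarded, then doing $k$ after $j$ becomes more likely. Together with slight forgetting, this leads to correlated equilibrium in every finite game, essentially at the best possible rate in time. We also show that the failure of the rule without a stimulus is not due to its linear form.

Section 2 describes the model and the results. Section 3 discusses other reinforcement rules and earlier work, and Section 4 contains the proofs.

In short, the law of effect produces correlated equilibrium when it is applied to transitions between actions.

## 2 Model and results

There are $n$ players. Player $i$ has a finite action set $S^i$ with $m^i\ge2$ elements and a payoff function $u^i:S\to[0,1]$, where $S:=\prod_\ell S^\ell$. Put $m:=\max_i m^i$. For a distribution $\psi$ on $S$, let

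$$R^i(\psi):=\max_{\sigma:S^i\to S^i}\ \sum_{s\in S}\psi(s)\left[u^i(\sigma(s^i),s^{-i})-u^i(s)\right].\tag{1}$$

We call $\psi$ a *correlated $\varepsilon$-equilibrium* if $R^i(\psi)\le\varepsilon$ for all $i$, and a *correlated equilibrium* if this holds with $\varepsilon=0$. For $\varepsilon>0$ this is more demanding than the definition in [HM], where $\sigma$ changes only one action.

The game is played at $t=1,2,\dots$. When $s_t\in S$ is played, player $i$ receives a payoff $U^i_t\in[0,1]$ whose expectation, given $s_t$ and the past, is $u^i(s_t)$. This covers the case $U_t^i=u^i(s_t)$ of [HM], and also the case where a player only learns whether he succeeded or failed. The empirical distribution of $s_1,\dots,s_t$ is denoted $z_t$.

We omit the index $i$ when possible. A *cued strategy* maintains a *cue* $c_t\in S^i$ and a *table* $Q_t$, which is a stochastic matrix on $S^i$. Unless stated otherwise, the rows of $Q_1$ are uniform and $c_1$ is arbitrary. In period $t$ the player does the following.

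1. He draws his action $s_t^i$ from the row $Q_t(c_t,\cdot)$.
2. He receives his payoff and revises this row. The other rows do not change.
3. With probability $1/2$ he remembers the action just taken, so that $c_{t+1}=s^i_t$. Otherwise $c_{t+1}=c_t$.

All draws and coin tosses are made independently. The revision we study is the linear rule of Bush and Mosteller. Writing $p:=Q_t(c_t,\cdot)$, it is

$$Q_{t+1}(c_t,\cdot):=p+\theta_tU_t\,(e_{s^i_t}-p)+\theta_t\kappa_t\,(\bar e-p).\tag{2}$$

Here $e_k$ is the unit vector of action $k$ and $\bar e$ is the uniform distribution. The second term reinforces the response in proportion to the payoff, and the third is forgetting. The parameters are deterministic and satisfy

$$\theta_t\text{ and }\kappa_t\text{ are positive and non-increasing},\qquad 32\,m^i\theta_t\le\kappa_t\le1.\tag{3}$$

We begin with constant parameters, for which the player does not even count periods.

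**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and let every player follow (2) with $\kappa_t=\varepsilon/2$ and*

$$\theta_t=\theta\le\theta_0:=\frac{\varepsilon}{C\left[m+n\min\{m^2,1/\varepsilon\}\log^5(m/\varepsilon)\right]}.$$

*Then, for every $T\ge Cm\log(1/\theta)/(\theta\varepsilon)$, the distribution $z_T$ is a correlated $\varepsilon$-equilibrium with probability at least $1-T^{-2}$. In particular, almost surely it is one from some time on.*

At $\theta=\theta_0$ the number of periods required is, up to logarithms,

$$\frac{m\left(m+n\min\{m^2,1/\varepsilon\}\right)}{\varepsilon^2}.\tag{4}$$

Decreasing parameters give exact equilibrium, and they can be chosen without knowing anything about the other players.

**Theorem 2.** *Let every player $i$ follow (2) with $\kappa_t=1/\sqrt t$ and $\theta_t=1/(32m^i\sqrt t)$. Then $z_t$ converges almost surely to the set of correlated equilibria. Moreover, there is a constant $K$, depending only on $m$ and $n$, such that almost surely*

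$$\max_iR^i(z_t)\le K\,\frac{\log^5t}{\sqrt t}\qquad\text{for all large }t.$$

The exponent cannot be improved. With success-or-failure payoffs, no procedure makes the expectation of $R^i(z_t)$ of smaller order than $t^{-1/2}$ uniformly over games, even for one player with two actions (Auer *et al.* [2002, Section 5]).

We turn to the role of the cue. An *action rule* keeps only a completely mixed action $x$. After playing $k$ with result $U\in\{0,1\}$, the player moves $x$ by $\theta F(x,k,U)$, where $F$ is smooth in $x$ and tangent to the simplex. If each action $k$ succeeds with probability $v_k$, the expected move is $\theta V(x,v)$, where

$$V(x,v):=\sum_kx_k\left[v_kF(x,k,1)+(1-v_k)F(x,k,0)\right].$$

Call the rule *sensitive* if, for every $x$, we have $V(x,v)=0$ exactly when all the $v_k$ are equal. The linear rule $F=U(e_k-x)$ is sensitive. So is every smooth rule that is absolutely expedient in the sense of Börgers, Morales and Sarin [2004]. As $\theta\to0$, play on the time scale $1/\theta$ follows the *mean dynamics*

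$$\dot x^\ell=V\big(x^\ell,u^\ell(\cdot,x^{-\ell})\big).$$

**Theorem 3.** *Fix any sensitive action rules for two and for three actions, and a completely mixed initial action for each rule. There is a finite game, in which one player has three actions and all others have two, such that the mean dynamics are periodic and the average distribution of play over a period is not a correlated equilibrium.*

Unlike Theorems 1 and 2, this is a statement about the slow-learning limit.

## 3 Discussion

### (a) Other classical rules

Setting $\kappa_t=0$ in (2) gives the rule of Cross [1973]. With steps of order $1/t$ it is essentially the urn scheme of Arthur [1993]. This rule has no forgetting and no trembles, whereas trembles are an essential part of the procedure in [HM].

In the model of Roth and Erev [1995] (see also Erev and Roth [1998]), each row of the table is proportional to a vector $w$ of propensities. In its cued version, the vector belonging to the current cue is replaced by

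$$(1-\phi)\,w+(B+U_t)\left[(1-\eta)e_{s_t^i}+\eta\bar e\right].\tag{5}$$

Here $\phi$ measures forgetting, $\eta$ measures experimentation, and $B$ fixes the origin of payoffs. We start all propensities at $B/(m^i\phi)$.

**Theorem 4.** *(i) Let every player follow (2) with $\kappa_t=0$ and $\theta_t=a/(t+1)$, where $0<a<1$. Let $\tilde z_T$ be the empirical distribution in which period $t\le T$ has weight proportional to $\theta_t$. Then, almost surely, $R^i(\tilde z_T)\log T$ is bounded for every $i$. Thus $\tilde z_T$ converges to the set of correlated equilibria.*

*(ii) For every $\varepsilon>0$ there are $B$ and $\eta$ such that, for all sufficiently small $\phi>0$, if every player follows (5) then almost surely $z_t$ is a correlated $\varepsilon$-equilibrium from some time on.*

### (b) Related work

Procedures leading to correlated equilibrium go back to Foster and Vohra [1997], Fudenberg and Levine [1999] and Hart and Mas-Colell [2000]. The last of these introduced the idea of letting a player's own actions run a Markov chain, in place of computing its stationary distribution. The idea is developed in [HM] and in Cahn [2004]. Greenwald, Li and Schudy [2008] and Zhang *et al.* [2024] give other ways of avoiding exact fixed points.

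Keeping one learner for each action is due to Blum and Mansour [2007]. The closest algorithm to ours is that of Ito [2020], which draws a row from the stationary distribution of the table, plays from that row, and revises only that row. We replace this draw by the remembered action. Ito's bound, of order $m^2/\varepsilon^2$ periods, holds against arbitrary opponents. To our knowledge it is the best bound polynomial in $1/\varepsilon$ for learning from realized payoffs. Our bound (4) matches it up to logarithms when $\varepsilon\ge n/m$, and exceeds it by a factor of order at most $nm$ otherwise. Dagan *et al.* [2024] and Peng and Rubinstein [2024] improve the dependence on $m$ at a cost exponential in $1/\varepsilon$.

Convergence results for the classical rules have concerned special classes of games; see Beggs [2005] and Hopkins and Posch [2005]. Linear rules in stochastic two-armed problems are studied by Lamberton, Pagès and Tarrès [2004] and by Gadat, Panloup and Saadane [2018]. Zimmert and Marinov [2024] show that updates linear in the payoff can attain square-root unconditional regret, with a small bias offsetting the variance. Forgetting plays that role in Step 2 below. Viossat [2008] shows that many evolutionary dynamics can miss the correlated equilibria. Theorem 3 assumes no monotonicity and applies to every interior initial condition.

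Our use of a Poisson equation is standard in stochastic approximation (Benveniste, Métivier and Priouret [1990]). The main work is to control its solution without assuming that the chains mix. Step 4 is a quantitative form of the polygon argument of Dmitriev and Dynkin [1946]. The link between resolvents and differences of powers used in Step 5 is classical (see Nagy and Zemánek [1999]). Step 6 is a finite-time counterpart of the stability of stationary distributions under relative perturbations, which Chen and Peng [2020] apply to swap regret.

### (c) Other opponents and other revisions

Step 3 assumes nothing about the opponents' strategies. Applied to constant maps $\sigma$, it shows that the strategy of Theorem 2 is Hannan-consistent, with average regret of order $t^{-1/2}\log t$. We do not claim that $R^i(z_t)\to0$ against arbitrary opponents.

Step 8, for its part, does not use the form of (2). Call a cued strategy *slow*, with deterministic bounds $\lambda_t$, if in period $t$ the relative change $X$ of each entry in the revised row satisfies $|X|\le1$ and $\mathbf E[\,|X|\mid\text{past}]\le\lambda_t$. Suppose all players are slow with $\lambda_t\to0$. Letting $T\to\infty$ and then $W\to\infty$ in Step 8 yields a general principle: if every row is Hannan-consistent over the periods in which it is used, then $z_t$ converges almost surely to the set of correlated equilibria.

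## 4 Proofs

Theorems 1 and 2 are proved together, in nine steps. Theorems 3 and 4 are proved afterwards.

We write $\mathbf E_t$ for expectation given everything that precedes the draws of period $t$. The symbol $\|\cdot\|$ denotes the $\ell^1$ norm of a row vector, the maximum norm of a column vector, and the largest absolute row sum of a matrix. Constants in $O(\cdot)$ are absolute unless stated otherwise. In Steps 2–5, $m$ is the size of the table under consideration.

Fix a player $i$ and a map $\sigma:S^i\to S^i$. Put

$$\rho_t:=u^i(\sigma(c_t),s_t^{-i})-u^i(s_t),\qquad X_t:=\frac{Q_{t+1}(c_t,\sigma(c_t))}{Q_t(c_t,\sigma(c_t))}-1.$$

- **Step 1:** If $0<\theta\le1$, $|\rho|\le1$ and $X\ge-1/2$, then
$$\frac{e^{\theta\rho}}{1+X}\le1+\theta\rho-X+5\theta^2+3X^2.$$

- **Step 2:** Under (2) and (3):

  (i) all entries of $Q_t$ and $Q_{t+1}$ are at least $\kappa_t/(2m)$;

  (ii) the strategy is slow, with $\lambda_t=3\theta_t$;

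  (iii) $\mathbf E_t\left[e^{\theta_t\rho_t}/(1+X_t)\right]\le1+\theta_t\kappa_t$.

- **Step 3:** Under (2) and (3), for every $T$ and $H>0$, with probability at least $1-e^{-H}$,
$$\sum_{t\le T}\rho_t\le\sum_{t\le T}\kappa_t+\frac{m\log(2m/\kappa_T)+H}{\theta_T}.$$

For a stochastic matrix $Q$, put $L:=Q-I$, $P:=(I+Q)/2$ and $d_w:=\|LP^w\|$ for $w\ge0$. Thus $P$ is the transition matrix of the cue when the table is held at $Q$.

- **Step 4:** For all real $y$ and all $g\in\mathbb C^m$,
$$\|(\mathrm iy-L)g\|\ge\frac{|y|}{4m}\,\|g\|.$$

- **Step 5:**

  (i) $d_w\le2/\sqrt{w+1}$;

  (ii) $\sum_{w<W}d_w=O(m\log^2(mW))$;

  (iii) if all entries of $Q$ are at least $\kappa/(2m)$, where $0<\kappa\le1$, then $\sum_wd_w=O(\kappa^{-1/2})$.

- **Step 6:** Let $P$ be any stochastic matrix, $j$ a state and $W\ge1$ an integer. There are numbers $\gamma(k)\ge0$ with
$$\sum_kP(j,k)\gamma(k)\le1+\log(W+1)$$
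such that every stochastic matrix $\tilde P$ that agrees with $P$ outside row $j$ satisfies
$$\max_{w\le W}\|\tilde P^w-P^w\|\le\Big(2+\sum_{w<W}\|\tilde P^{w+1}-\tilde P^w\|\Big)\sum_k|\tilde P(j,k)-P(j,k)|\,\gamma(k).$$

Now fix $W$, and let $A\ge1$ be an upper bound on $\sum_{w<W}d_w$ over all tables that can occur, for all players. Fix $f:S\to[0,1]$ and extend it multilinearly. Given tables $\mathbf Q=(Q^\ell)_\ell$ and cues $c=(c^\ell)_\ell$, define

$$x^\ell_w:=e_{c^\ell}(P^\ell)^w,\qquad y^\ell_w:=x_w^\ell Q^\ell,\qquad g_w(\mathbf Q,c):=f(x^i_wL^i,y_w^{-i}),\qquad h:=\sum_{w<W}g_w.$$

- **Step 7:** We have $|h|\le A$. If $\tilde{\mathbf Q}$ is another profile of tables and $\Delta^\ell:=\max_{w\le W}\|(\tilde P^\ell)^w-(P^\ell)^w\|$, then for every $c$,
$$|h(\tilde{\mathbf Q},c)-h(\mathbf Q,c)|\le3A\sum_{\ell\ne i}\Delta^\ell+2nA\,\Delta^i.$$

- **Step 8:** Let all players use slow cued strategies with bounds $\lambda_t$, from any initial tables. Put $\xi_t:=f(s_t)-f(c^i_t,s_t^{-i})$. For every $T$ and $H\ge1$, with probability at least $1-2e^{-H}$ we have $\frac1T\sum_{t\le T}\xi_t\le O(E)$, where
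$$E:=\frac1{\sqrt W}+A\sqrt{\frac HT}+\frac{nA^2\log(2W)}T\Big(H+\sum_{t\le T}\lambda_t\Big).$$

- **Step 9:** Let all players follow (2) and (3). Put $\lambda_t:=3\max_\ell\theta_t^\ell$ and $H:=\log(3nm^mT^2)$. With probability at least $1-T^{-2}$, for every $i$,
$$R^i(z_T)\le\frac1T\sum_{t\le T}\kappa^i_t+O\left(\frac{m\log(2m/\kappa^i_T)+H}{\theta^i_TT}+E\right).$$

Here is a guide to the argument. Steps 1–3 show that a player cannot gain by replacing his action with a function of his *cue*. Correlated equilibrium requires the same for functions of his *action*, and Step 8 passes from the first statement to the second.

If the tables were constant, this passage would be easy. The cues would be independent aperiodic Markov chains, and a player's cue and action would have the same limiting law. But a cue may need on the order of $1/\theta_t$ periods to mix, and in that time the tables can change completely. We therefore cannot treat them as constant until the cues have mixed. Instead we use the potential $h$, which is the expected sum of the next $W$ discrepancies $\xi_t$ under constant tables. Steps 4 and 5 show that $h$ is small, and Steps 6 and 7 show that a revision changes it little, however slowly the cues mix.

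**Proof of Step 1.** Let $Y:=e^{\theta\rho}-1$, so that $Y\le\theta\rho+\theta^2$ and $|Y|\le2\theta$. Then

$$\frac{1+Y}{1+X}=1+Y-X-\frac{X(Y-X)}{1+X}.$$

The last fraction is at most $2|X||Y|+2X^2\le Y^2+3X^2$ in absolute value. □

**Proof of Step 2.** We drop the index $t$. An entry $q\ge\kappa/(2m)$ of the revised row becomes at least $(1-2\theta)q+\theta\kappa/m\ge\kappa/(2m)$. Since $\kappa_t$ is non-increasing, (i) follows by induction.

Let $q$ be the entry of action $k$ in the current row, and let $J$ be the indicator that $k$ is played. The relative change of this entry is

$$X=\theta U\left(\frac Jq-1\right)+\theta\kappa\left(\frac1{mq}-1\right).$$

Thus $X\ge-2\theta\ge-1/2$, and (i) gives $|X|\le\theta(J/q+2)$. It follows that

$$|X|\le3\theta/q\le1,\qquad\mathbf E_t|X|\le3\theta,\qquad\mathbf E_tX^2\le9\theta^2/q.$$

This proves (ii).

Now take $k=\sigma(c_t)$. The players draw independently, so $\mathbf E_t[UJ]=q\,\mathbf E_t\,u^i(k,s_t^{-i})$. Hence

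$$\mathbf E_tX=\theta\,\mathbf E_t\rho+\frac{\theta\kappa}{mq}-\theta\kappa.$$

By Step 1, the expectation in (iii) is at most $1+\theta\kappa-\theta\kappa/(mq)+32\theta^2/q$. By (3), this is at most $1+\theta\kappa$. □

**Proof of Step 3.** Put $Y_t:=\rho_t-\kappa_t-\theta_t^{-1}\log(1+X_t)$. Step 2(iii) gives $\mathbf E_te^{\theta_tY_t}\le1$. For $t\le T$ we have $\theta_T\le\theta_t$, so Jensen's inequality gives $\mathbf E_te^{\theta_TY_t}\le1$. By Markov's inequality, $\sum_{t\le T}Y_t\le H/\theta_T$ with probability at least $1-e^{-H}$.

Let $l_t(j):=\log Q_t(j,\sigma(j))$. Since only the row of the cue changes,

$$\sum_{t\le T}\frac{\log(1+X_t)}{\theta_t}=\sum_j\sum_{t\le T}\frac{l_{t+1}(j)-l_t(j)}{\theta_t}.$$

For $t\le T+1$ we have $-\log(2m/\kappa_T)\le l_t(j)\le0$, and $1/\theta_t$ is non-decreasing. Summation by parts therefore bounds each inner sum by $\log(2m/\kappa_T)/\theta_T$. □

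**Proof of Step 4.** The case $y=0$ is trivial. By conjugating and scaling, assume that $y>0$, that $\|g\|=1$, and that some coordinate of $g$ equals $1$. Put

$$\beta:=\|(\mathrm iy-L)g\|/y,\qquad\chi_j(\alpha):=\operatorname{Re}(e^{-\mathrm i\alpha}g_j),\qquad\chi:=\max_j\chi_j.$$

If $j$ attains the maximum at $\alpha$, then

$$\operatorname{Re}\big(e^{-\mathrm i\alpha}(Lg)_j\big)=\sum_kQ(j,k)\big(\chi_k(\alpha)-\chi_j(\alpha)\big)\le0.$$

Consequently $-y\chi_j'(\alpha)=\operatorname{Re}(e^{-\mathrm i\alpha}\,\mathrm iyg_j)\le y\beta$, that is, $\chi_j'(\alpha)\ge-\beta$.

Two distinct functions $\chi_j$ meet at most once in $[0,1]$. Hence $[0,1]$ splits into at most $m$ intervals, on each of which $\chi$ equals a single $\chi_j$. On such an interval $[a,b]$ we have $\chi''=-\chi\le-\cos\alpha\le-1/2$, and so $\chi'(\alpha)\ge-\beta+(b-\alpha)/2$. Integrating and summing over the intervals gives

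$$0\ge\chi(1)-\chi(0)\ge-\beta+\frac14\sum(b-a)^2\ge-\beta+\frac1{4m}.\qquad\square$$

**Proof of Step 5.** (i) We have $P^w=\sum_kb_kQ^k$ with $b_k=2^{-w}\binom wk$. These weights are unimodal, so

$$d_w\le\sum_k|b_{k-1}-b_k|=2\max_kb_k\le2/\sqrt{w+1}.$$

(iii) A row vector $x$ with sum zero satisfies $\|xQ\|\le(1-\kappa/2)\|x\|$, and thus $\|xP\|\le(1-\kappa/4)\|x\|$. The rows of $LP^w$ have sum zero, so $d_w\le(1-\kappa/4)^{w/2}d_{\lfloor w/2\rfloor}$. Now apply (i) and sum over $w$.

(ii) We let the probability of remembering take complex values. Fix $w\ge1$, put $r:=1/(100m)$, and let $P_a:=I+aL$ for complex $a$ with $|a-1/2|\le r$.

We first bound the resolvent of $P_a$. Let $|\zeta|\ge1+1/w$ and put $\nu=x+\mathrm iy:=(\zeta-1)/a$. Then $|\nu|\ge1/w$. From $|1+a\nu|\ge1$ and $|a|^2\le1/3$ we get

$$x+2r|\nu|+|\nu|^2/3\ge0.\tag{6}$$

Let $\mu:=\min_{\|g\|=1}\|(\nu-L)g\|$. Step 4 and the identity $\nu-L=(1+\nu)-Q$ give the two bounds

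$$\mu\ge\frac{|y|}{4m}-|x|,\qquad\mu\ge|1+\nu|-1.$$

There are three cases.

- If $|x|\le|\nu|/(8m)$, then $|y|\ge15|\nu|/16$, and the first bound gives $\mu\ge|\nu|/(10m)$.
- If $x>|\nu|/(8m)$, the second bound gives $\mu\ge x>|\nu|/(8m)$.
- If $x<-|\nu|/(8m)$, then $2r|\nu|\le|x|/6$, so (6) gives $|\nu|^2\ge5|x|/2$. Hence $|\nu|\ge1/(4m)$ and $|1+\nu|^2\ge1+|\nu|^2/5$. The second bound gives $\mu\ge1/(200m^2)$.

In all cases $\mu\ge1/(200m^2w)$. Thus $\zeta-P_a=a(\nu-L)$ is invertible, and its inverse has norm at most $500m^2w$. Cauchy's formula on the circle $|\zeta|=1+1/w$ yields

$$\|P_a^w\|\le M:=2000m^2w.$$

For real $a$ in the disc, $P_a$ is stochastic and $\|P_a^w\|=1$. The function $a\mapsto\log\|P_a^w\|$ is subharmonic. On each of the upper and lower half-discs it is therefore at most $\log M$ times the harmonic measure of the semicircle. At distance $\varrho$ from the center, that measure is at most $(4/\pi)\arctan(\varrho/r)\le2\varrho/r$. Hence $\|P_a^w\|\le e$ on the circle $|a-1/2|=r/(2\log M)$.

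The derivative of $P_a^w$ at $a=1/2$ is $wLP^{w-1}$. Cauchy's estimate now gives

$$w\,d_{w-1}\le\frac{2e\log M}r=O(m\log(mw)).$$

Dividing by $w$ and summing proves (ii). □

**Proof of Step 6.** Let $\tau\in\{0,1,\dots,\infty\}$ be the first time at which a chain started at $k$ visits $j$. Up to time $\tau$, the law $\mathbf P_k$ of this chain is the same under $P$ and $\tilde P$. Define

$$G(w):=\sum_{a=0}^wP^a(j,j),\qquad\gamma(k):=\mathbf E_k\,G(\min\{\tau,W\}).$$

Suppose the initial state is drawn from $P(j,\cdot)$, and let $\bar F(w)$ be the probability that $\tau\ge w$. This is the probability that an excursion from $j$ lasts more than $w$ periods. The number of visits to $j$ during $[0,w]$, starting from $j$, is at most the index of the first such excursion. Hence $G(w)\le\min\{w+1,1/\bar F(w)\}$. Since $\bar F(\min\{\tau,W\})\le1/v$ has probability at most $1/v$,

$$\sum_kP(j,k)\gamma(k)\le\int_0^{W+1}\min\{1,1/v\}\,dv=1+\log(W+1).$$

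Put $D:=\tilde P(j,\cdot)-P(j,\cdot)$ and $r_b:=\sum_k|D(k)|\,\mathbf P_k[\tau>b]$. From any initial state $x$, the expected number of visits to $j$ in any $v$ consecutive periods is at most $G(v)$. Therefore, for $w<W$,

$$\sum_{b=0}^wP^{w-b}(x,j)\,r_b=\sum_k|D(k)|\ \mathbf E_k\Big[\sum_{b<\min\{\tau,w+1\}}P^{w-b}(x,j)\Big]\le\sum_k|D(k)|\gamma(k).\tag{7}$$

Let $\delta_0:=e_j$ and $\delta_v:=e_j(\tilde P^v-\tilde P^{v-1})$ for $v\ge1$. Let $o_{k,w}$ be the law of the position at time $w$, starting from $k$, restricted to the event $\tau>w$. Decomposing according to $\tau$ and summing by parts,

$$e_k\tilde P^w=o_{k,w}+\sum_{b=0}^w\mathbf P_k[\tau=b]\,e_j\tilde P^{w-b}=o_{k,w}+e_j\tilde P^w-\sum_{b=0}^w\mathbf P_k[\tau>b]\,\delta_{w-b}.$$

Multiply by $D(k)$ and sum over $k$. The term $e_j\tilde P^w$ cancels because $D$ has sum zero. We obtain

$$\|D\tilde P^w\|\le r_w+\sum_{b=0}^wr_b\|\delta_{w-b}\|.\tag{8}$$

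Finally, telescoping gives $e_x(\tilde P^{w+1}-P^{w+1})=\sum_{a=0}^wP^a(x,j)\,D\tilde P^{w-a}$. Insert (8), and apply (7) to the first term and to the coefficient of each $\|\delta_v\|$. For $w<W$ the norm of this vector is then at most

$$\Big(1+\sum_{v\le w}\|\delta_v\|\Big)\sum_k|D(k)|\gamma(k).$$

Since $\|\delta_0\|=1$, the claim follows. □

**Proof of Step 7.** We have $|g_w|\le\|x_w^iL^i\|\le d_w$, and so $|h|\le A$.

First change the tables of the players $\ell\ne i$. Since $y^\ell_w=2x^\ell_{w+1}-x^\ell_w$, each probability vector $y_w^\ell$ with $w<W$ moves by at most $3\Delta^\ell$. Hence $h$ moves by at most $3A\sum_{\ell\ne i}\Delta^\ell$.

Next change the table of $i$, and let $b_w$ be the resulting change in $x^i_w$. Then $b_0=0$ and $\|b_w\|\le\Delta^i$. Since $x_wL=2(x_{w+1}-x_w)$, the change in $h$ is

$$2\sum_{w<W}f(b_{w+1}-b_w,y_w^{-i})=2f(b_W,y_{W-1}^{-i})+2\sum_{w=1}^{W-1}\left[f(b_w,y_{w-1}^{-i})-f(b_w,y_w^{-i})\right].$$

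For each $\ell$ we have $\sum_{w=1}^{W-1}\|y_w^\ell-y_{w-1}^\ell\|\le A/2$. The change is thus at most $2\Delta^i(1+(n-1)A/2)\le2nA\Delta^i$ in absolute value. □

**Proof of Step 8.** Here $c_t$ denotes the profile of cues. Put $h_t:=h(\mathbf Q_t,c_t)$ and $\hat h_t:=h(\mathbf Q_t,c_{t+1})$. Then

$$\sum_{t\le T}\xi_t=\sum_{t\le T}(\xi_t+\hat h_t-h_t)+\sum_{t\le T}(h_{t+1}-\hat h_t)+h_1-h_{T+1}.\tag{9}$$

The last two terms contribute at most $2A$.

Consider the first sum. Given the past, the new cues are independent, with laws $P^\ell_t(c_t^\ell,\cdot)$. By multilinearity,

$$\mathbf E_t\,g_w(\mathbf Q_t,c_{t+1})=g_{w+1}(\mathbf Q_t,c_t),\qquad\mathbf E_t\,\xi_t=g_0(\mathbf Q_t,c_t).$$

Thus, by Step 5(i),

$$\mathbf E_t[\xi_t+\hat h_t-h_t]=g_W(\mathbf Q_t,c_t)\le2/\sqrt W.$$

The summands are bounded by $3A$. By Azuma's inequality, the first sum is at most $2T/\sqrt W+O(A\sqrt{TH})$ with probability at least $1-e^{-H}$.

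For the second sum, apply Step 6 to $P_t^\ell$ and $P^\ell_{t+1}$ with $j=c_t^\ell$. The numbers $\gamma(k)$ are determined before the draws of period $t$. Put $\Lambda:=1+\log(W+1)$ and

$$Z_t^\ell:=\sum_k|P^\ell_{t+1}(j,k)-P^\ell_t(j,k)|\,\gamma(k).$$

The relative change of an entry of $P$ is no larger in absolute value than that of the same entry of $Q$. Slowness therefore gives $Z_t^\ell\le\Lambda$ and $\mathbf E_tZ_t^\ell\le\lambda_t\Lambda$. Step 6 gives $\Delta^\ell\le3AZ_t^\ell$.

Step 7 holds for every cue profile, and in particular for $c_{t+1}$. Hence

$$Y_t:=\frac{|h_{t+1}-\hat h_t|}{15nA^2\Lambda}$$

satisfies $0\le Y_t\le1$ and $\mathbf E_tY_t\le\lambda_t$. It follows that $\mathbf E_te^{Y_t}\le e^{2\lambda_t}$. By Markov's inequality, $\sum_{t\le T}Y_t\le H+2\sum_{t\le T}\lambda_t$ with probability at least $1-e^{-H}$. Substituting into (9) completes the proof. □

**Proof of Step 9.** Take $f(s):=u^i(\sigma(s^i),s^{-i})$. Then

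$$u^i(\sigma(s_t^i),s_t^{-i})-u^i(s_t)=\rho_t+\xi_t.\tag{10}$$

Apply Steps 2(ii), 3 and 8, and take a union bound over the at most $nm^m$ pairs $(i,\sigma)$. □

**Proof of Theorem 1.** Condition (3) holds if $C\ge64$. Take $W:=\lceil C_1/\varepsilon^2\rceil$, where the absolute constant $C_1$ is chosen so that $1/\sqrt W$ contributes at most $\varepsilon/4$ in Step 9. By Step 5(ii) and (iii), we may choose $A$ so that

$$nA^2\log(2W)=O\big(n\min\{m^2,1/\varepsilon\}\log^5(m/\varepsilon)\big)=O\big(\varepsilon/(C\theta)\big).$$

Each of $m$, $n$, $1/\varepsilon$ and $C$ is at most $1/\theta$, and $(\log T)/T$ is decreasing. The lower bound on $T$ therefore gives

$$\frac{m\log(2m/\kappa_T)+H}T=O(\theta\varepsilon/C).$$

Step 9 now yields $R^i(z_T)\le\varepsilon/2+\varepsilon/4+O(\varepsilon/C)$, which is at most $\varepsilon$ for large $C$. The last assertion follows from the Borel–Cantelli lemma. □

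**Proof of Theorem 2.** Take $W=T$, and let constants depend on $m$ and $n$. Then $A=O(\log^2T)$ by Step 5(ii), $H=O(\log T)$, and $\sum_{t\le T}(\kappa_t+\lambda_t)=O(\sqrt T)$. The bound in Step 9 is $O(T^{-1/2}\log^5T)$, and the Borel–Cantelli lemma gives the rate. Convergence to the set follows because $\max_iR^i$ is continuous on a compact set and vanishes exactly at the correlated equilibria. □

**Proof of Theorem 3.** We find a loop along which the three-action player accumulates regret, and then build a game that drives him around it.

*The loop.* For the three-action rule, $V(x,v)$ is affine in $v$ and vanishes exactly on constant vectors. It is thus linear, and it maps $\mathbb R^3$ modulo constants isomorphically onto the tangent plane of the triangle. So there are smooth, nowhere vanishing one-forms $\omega_{jk}=-\omega_{kj}$, for $j\ne k$, such that

$$\dot x=V(x,v)\quad\Longleftrightarrow\quad\omega_{jk}(\dot x)=v_k-v_j\ \text{ for all }j\ne k.$$

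They satisfy $\omega_{12}+\omega_{23}+\omega_{31}=0$. The regret from $j$ to $k$ along a path is $\int x_j(v_k-v_j)\,dt=\int x_j\omega_{jk}$.

Suppose all the forms $x_j\omega_{jk}$ were closed. Since both $x_j\omega_{jk}$ and $x_k\omega_{jk}$ are closed, $d(x_k/x_j)\wedge\omega_{jk}=0$. Thus $\omega_{jk}=a_{jk}\,d\log(x_k/x_j)$ for smooth functions $a_{jk}=a_{kj}$. The relation among the $\omega_{jk}$ forces all the $a_{jk}$ to equal one function $a$, which never vanishes. Closedness of $x_1a\,d\log(x_k/x_1)$ for $k=2,3$ makes $d(x_1a)$ proportional to two independent covectors, so $x_1a$ is constant. In the same way $x_2a$ is constant. Then $x_1/x_2$ is constant on the triangle, which is absurd.

So some $x_j\omega_{jk}$ is not closed. By Stokes' theorem it has positive integral around a small, suitably oriented circle. Join this circle to the initial point $x^\circ$ by a path traversed in both directions. The resulting loop solves $\dot x=V(x,b_0(\tau))$ for a continuous $b_0:[0,1]\to\mathbb R^3$ supported in $(0,1/2)$.

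*Robustness.* Let $b_1:=\beta_1e_1$ and $b_2:=\beta_2e_2$, where $\beta_1,\beta_2$ are continuous, have integral $1$, and have consecutive disjoint supports in $(1/2,1)$. For small $\alpha\in\mathbb R^2$, let $\Phi(\alpha)$ be the endpoint of the path from $x^\circ$ driven by $b_0+\alpha_1b_1+\alpha_2b_2$. Then $\Phi(0)=x^\circ$. The derivative $\Phi'(0)$ is invertible, since its columns are $V(x^\circ,e_1)$ and $V(x^\circ,e_2)$.

Choose a small closed disc around $0$ on which the regret stays positive and which the map

$$\alpha\mapsto\alpha-\Phi'(0)^{-1}(\Phi(\alpha)-x^\circ)$$

sends into its interior. Both properties persist when the $b_r$ are replaced by sufficiently close uniform approximations $\tilde b_r$. By Brouwer's theorem, some control $\tilde b_0+\alpha_1\tilde b_1+\alpha_2\tilde b_2$ then produces a closed path with positive regret.

*The game.* For the two-action rule, the probability $y$ of the first action obeys $\dot y=G(y)(v_1-v_2)$, where $G$ is smooth and never zero. Let $y^\circ$ be the initial value. For $y^*\in(0,1)$ and $0<\delta\le1/2$ there is a $2\times2$ game with payoffs in $[0,1]$ whose mean dynamics are

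$$\dot y_1=\delta G(y_1)(y_2-y^*),\qquad\dot y_2=-\delta G(y_2)(y_1-y^*).$$

These dynamics conserve $\Psi(y_1)+\Psi(y_2)$, where $\Psi(y):=\int_{y^*}^y(v-y^*)\,dv/|G(v)|$. Take $y^*\ne y^\circ$ close to $y^\circ$. The level set through $(y^\circ,y^\circ)$ is then a simple closed curve without rest points. It is traversed with period $p/\delta$, where neither $p$ nor the curve depends on $\delta$.

The phase $\tau=\delta t/p$, taken modulo $1$, is a continuous function on this curve. So each $b_r(\tau)$ is continuous on the curve and extends continuously to $[0,1]^2$. Approximate these extensions uniformly by Bernstein polynomials $\tilde b_r(y_1,y_2)$ of degree $D$ in each variable, and choose $\alpha$ as above.

Take $D$ copies of each of the two players, with each copy's payoff determined by his own action and that of the first copy of the other kind. All copies of a kind follow the same trajectory. The Bernstein polynomials are then expectations of fixed functions of the copies' actions. We may therefore give the three-action player the expected payoff vector

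$$\tfrac12(1,1,1)+\frac\delta p\big(\tilde b_0+\alpha_1\tilde b_1+\alpha_2\tilde b_2\big).$$

For small $\delta$, all payoffs of this game lie in $[0,1]$. After time $p/\delta$ every player is back at his initial state, and the regret from $j$ to $k$ over this period is positive. □

**Proof of Theorem 4.** We keep the notation $q$ and $J$ from the proof of Step 2, and write $m$ for $m^i$. In both parts,

$$\prod_{t\le T}(1+X_t)=\prod_j\frac{Q_{T+1}(j,\sigma(j))}{Q_1(j,\sigma(j))}\le m^m.\tag{11}$$

(i) Since $1-\theta_t\ge(t/(t+1))^a$, all entries of $Q_t$ are at least $t^{-a}/m$. Now $X_t=\theta_tU_t(J/q-1)\ge-1/2$, and

$$\mathbf E_tX_t=\theta_t\mathbf E_t\rho_t,\qquad\mathbf E_t|X_t|\le2\theta_t,\qquad\mathbf E_tX_t^2\le\theta_t^2/q.$$

Step 1 gives $\mathbf E_t[e^{\theta_t\rho_t}/(1+X_t)]\le1+8mt^{a-2}$, and $\sum_tt^{a-2}<\infty$. By supermartingale convergence, the products $\prod_{t\le T}e^{\theta_t\rho_t}/(1+X_t)$ are almost surely bounded. By (11), $\sum_{t\le T}\theta_t\rho_t$ is bounded above.

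Since $m\theta_tt^a\to0$, the strategies are slow from some deterministic time on, with $\lambda_t=2\theta_t$. Apply Step 8 from that time, with $W=T$ and $H=2\log T$. Almost surely, $\sum_{t\le T}\xi_t\le T^{2/3}$ for all large $T$. Summation by parts shows that $\sum_{t\le T}\theta_t\xi_t$ is bounded above. The claim follows from (10), because $\sum_{t\le T}\theta_t\sim a\log T$.

(ii) For $0<\kappa\le1$, take $B:=1/\kappa$, $\eta:=\kappa^2$ and $\phi\le\kappa^2/(200m)$, and put $\theta:=\phi\kappa$. The total propensity of each row stays in $[B/\phi,(B+1)/\phi]$. Let $M$ and $M'$ be this total before and after a revision, and put $\alpha:=(B+U)/M'\in[\phi/2,2\phi]$. The revised row is a convex combination of the old row and $(1-\eta)e_{s^i_t}+\eta\bar e$, with weight $\alpha$ on the latter. Hence $q\ge\eta/m$, and

$$X=\alpha(1-\eta)\left(\frac Jq-1\right)+\alpha\eta\left(\frac1{mq}-1\right),\qquad|X|\le2\phi\left(\frac Jq+1\right)\le\frac12.$$

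So the strategy is slow with $\lambda_t=4\phi$, and $\mathbf E_tX^2\le16\phi^2/q$.

The number $\alpha_0:=B/((1-\phi)M+B)\le\phi$ is determined by the past, and

$$(1-\eta)(\alpha-\alpha_0)=(1-\eta)(1-\alpha_0)\,U/M'=\theta\,(U+O(\kappa)).$$

Since $\mathbf E_t[J/q-1]=0$, $\mathbf E_t|J/q-1|\le2$ and $\phi\eta=\theta\kappa$, we obtain

$$\mathbf E_tX\ge\theta\,\mathbf E_t\rho+\frac{\phi\eta}{2mq}-O(\theta\kappa).$$

By the choice of $\phi$, the middle term exceeds $5\theta^2+3\mathbf E_tX^2$. Step 1 thus gives $\mathbf E_t[e^{\theta\rho}/(1+X)]\le1+O(\theta\kappa)$. The argument of Step 3, together with (11), shows that with probability at least $1-e^{-H}$,

$$\sum_{t\le T}\rho_t\le O(\kappa T)+\frac{m\log m+H}\theta.$$

Combine this with (10) and Step 8, taking $W:=\lceil\kappa^{-2}\rceil$, $H:=2\log T$, and $A$ from Step 5(ii). Almost surely,

$$\limsup_{T\to\infty}R^i(z_T)=O\big(\kappa+nA^2\phi\log(2W)\big).$$

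It remains to choose $\kappa$ small, and then $\phi$ small. □

**Remark.** The coin toss may be dropped, so that the cue is exactly the previous action. Theorem 1 then holds with $1/\varepsilon^2$ in place of $\min\{m^2,1/\varepsilon\}$. Indeed, now $P=Q$, and Step 5 is replaced by $d_w\le2(1-\kappa/2)^w$. We may take $A=4/\kappa$, and the term $1/\sqrt W$ in Step 8 becomes $(1-\kappa/2)^W$. In Step 7 we have $y_w=x_{w+1}$ and $x_wL=x_{w+1}-x_w$, and the stated bounds remain valid. The rest of the proof is unchanged.
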